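# A Short Proof that the Facets of the Planar Subgraph Polytope Survive Biconnectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar biconnectivity augmentation problem can be written as a linear program over $2\text{-}\mathcal{NCPLS}(K_n)$, the convex hull of the incidence vectors of the planar, biconnected, spanning subgraphs of $K_n$. Mutzel showed that this polytope inherits every facet of the planar subgraph polytope $\mathcal{PLS}(K_n)$. We give a short proof for all $n\ge5$, which is exactly the range in which the statement holds. For $n=4$ only the nonnegativity constraints are lost. The proof rests on one identity, which writes a planar graph as an affine combination of a triangulation and of copies of that triangulation with one edge deleted. For $n\ge4$ we also obtain the dimension of the polytope, and we show that a node-cut constraint defines a facet if and only if both of its sides have at least three nodes.

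## 1 Introduction

Graph drawing methods often need an input that is both planar and biconnected. Other graphs must first be modified by inserting or deleting edges. Kant [Kan93] showed that making a planar graph biconnected with the fewest new edges, while keeping it planar, is NP-hard. Jünger and Mutzel [JM95] proposed a version in which deletions are allowed as well.

Mutzel [Mut95] treated these problems as linear programs over one polytope, $2\text{-}\mathcal{NCPLS}(K_n)$. Its two natural relaxations are the planar subgraph polytope $\mathcal{PLS}(K_n)$ [JM96] and the biconnected spanning subgraph polytope [Sto92]. Her main theorem [Mut95, Theorem 8] says that an inequality defining a facet of $\mathcal{PLS}(K_n)$ also defines a facet of $2\text{-}\mathcal{NCPLS}(K_n)$.

Her proof has several stages. The dimension and the two families of bound constraints are handled by explicit lists of graphs. A separate theorem shows that every other facet has biconnected support. The planar graphs on such a facet are then repaired inside an embedding, one articulation point at a time and then one missing node at a time, and the coefficients of two inequalities are compared.

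We keep her idea of adding edges whose coefficient is zero, but we add them until the graph is a triangulation. A triangulation stays biconnected when any one edge is deleted, so the original graph can be recovered as an affine combination of biconnected ones. The lists of graphs, the support theorem, the repair procedure and the comparison of coefficients are then unnecessary. We use no result of [Mut95].

The relation between the facets of a polytope and those of its downward closure was studied in general by Balas and Fischetti [BF97]. Our case distinction by the signs of the coefficients is the standard one for downward closed systems, see [HJP75]. The polytope $2\text{-}\mathcal{NCPLS}(K_n)$ was also investigated by De Simone and Jünger [DJ97]. We have seen only the abstract of their paper and cannot exclude an overlap with it, so our comparison of proofs refers to [Mut95].

Section 2 fixes the notation and the textbook facts that we need. Section 3 gives the identity. In Section 4 we derive the dimension (for $n\ge4$) and the main theorem (for $n\ge5$). We then treat the node-cut constraints, for which the statement in [Mut95] needs a size condition.

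## 2 The Planar Subgraph Polytope

Let $K_n=(V,E)$. We identify a set $F\subseteq E$ with the spanning subgraph $(V,F)$, and write $F-e$ for $F\setminus\{e\}$. The incidence vector of $F$ is $\chi^F\in\mathbb R^E$, and $\chi^e$ is the unit vector of the edge $e$. For $c\in\mathbb R^E$ we put $c(F)=\sum_{e\in F}c_e$. The *planar subgraph polytope* is
$$\mathcal{PLS}(K_n)=\operatorname{conv}\{\chi^F\mid F\subseteq E\text{ is planar}\}.$$
It contains $0$ and all unit vectors, so it has dimension $|E|$.

A valid inequality $c^Tx\le c_0$ with $c\ne0$ defines a facet of a full-dimensional polytope if and only if the points of the polytope in the hyperplane $\{x\mid c^Tx=c_0\}$ affinely span that hyperplane.

A *triangulation* is an inclusionwise maximal planar subset of $E$. By this definition, every planar edge set is contained in a triangulation. The main theorem needs two textbook facts [Die17, Chapter 4].

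* Every maximal planar graph with at least four nodes is 3-connected.
* The graph $K_5$ is not planar, but $K_5$ minus an edge is planar.

## 3 The Planar Biconnected Subgraph Polytope

The *planar biconnected spanning subgraph polytope* is
$$2\text{-}\mathcal{NCPLS}(K_n)=\operatorname{conv}\{\chi^F\mid (V,F)\text{ is planar and biconnected}\}.$$
It is contained in $\mathcal{PLS}(K_n)$. The following lemma leads back from the larger polytope to the smaller one.

**Lemma 1.** *Let $n\ge4$ and let $T$ be a triangulation. Then $T$ and all $T-e$, $e\in T$, are planar and biconnected. For every $F\subseteq T$,*
$$\chi^F=\chi^T-\sum_{e\in T\setminus F}\bigl(\chi^T-\chi^{T-e}\bigr), \tag{1}$$
*so $\chi^F$ is an affine combination of points of $2\text{-}\mathcal{NCPLS}(K_n)$.*

*Proof.* Since $T$ is 3-connected, deleting any node leaves a biconnected graph, which remains connected when $e$ is deleted too. Hence $T-e$ is biconnected. Equation (1) holds because $\chi^T-\chi^{T-e}=\chi^e$, and the coefficients on its right-hand side sum to $1$. □

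## 4 The Facets of $2\text{-}\mathcal{NCPLS}(K_n)$

We begin with the dimension [Mut95, Theorem 6].

**Theorem 2.** *For $n\ge4$, the polytope $2\text{-}\mathcal{NCPLS}(K_n)$ has dimension $|E|$.*

*Proof.* By Lemma 1, its affine hull contains $\mathcal{PLS}(K_n)$. □

The main theorem follows by applying (1) inside a hyperplane.

**Theorem 3.** *Let $n\ge5$. If $c^Tx\le c_0$ defines a facet of $\mathcal{PLS}(K_n)$, then it defines a facet of $2\text{-}\mathcal{NCPLS}(K_n)$. For $n=4$ the same holds for all facets other than $x_f\ge0$, $f\in E$.*

*Proof.* The inequality is valid for the smaller polytope. Let $H=\{x\mid c^Tx=c_0\}$, and let $A$ be the affine hull of $H\cap2\text{-}\mathcal{NCPLS}(K_n)$. By Theorem 2 it suffices to show $A=H$. Call a planar set $F$ *tight* if $c(F)=c_0$. By assumption, the incidence vectors of the tight sets affinely span $H$.

*Case 1: $c\ge0$.* Let $F$ be tight, and extend it to a triangulation $T$. Every $F'$ with $F\subseteq F'\subseteq T$ is tight, since $c_0=c(F)\le c(F')\le c_0$. So all points on the right-hand side of (1) lie in $H$, and $\chi^F\in A$. Hence $A=H$.

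*Case 2: $c_f<0$ for some edge $f$.* No tight set contains $f$, since deleting $f$ from it would violate the inequality. Thus $H=\{x\mid x_f=0\}$ and the facet is $x_f\ge0$, so we may assume $n\ge5$. Given an edge $e\ne f$, choose a $K_5$ containing $e$ and $f$, and extend the planar graph $K_5-f$ to a triangulation $T$. Then $e\in T$, and $f\notin T$ because $K_5$ is not planar. So all subsets of $T$ are tight, and (1) with $F=\emptyset$ and $F=\{e\}$ gives $0,\chi^e\in A$. As $e\ne f$ was arbitrary, $A=H$. □

The theorem is stated in [Mut95] without a bound on $n$, but the bound is necessary. For $n=4$, the only biconnected spanning subgraphs avoiding $f$ are $K_4-f$ and one 4-cycle. So $x_f\ge0$, a facet of the cube $\mathcal{PLS}(K_4)$, defines a face of dimension $1$ in a polytope of dimension $6$. For $n\le3$, the polytope $2\text{-}\mathcal{NCPLS}(K_n)$ has at most one point.

The argument of Case 1 also applies to faces of lower dimension, and it gives a converse.

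**Corollary 4.** *Let $n\ge4$ and $c\ge0$. The inequality $c^Tx\le c_0$ is valid for $\mathcal{PLS}(K_n)$ if and only if it is valid for $2\text{-}\mathcal{NCPLS}(K_n)$. In that case the two faces it defines have the same affine hull. In particular, one is a facet if and only if the other is.*

*Proof.* The maximum of $c^Tx$ over either polytope is attained at a triangulation, which gives the first claim. Case 1 uses only validity and $c\ge0$ to show that $\chi^F\in A$ for every tight $F$. So the affine hull of the face of $\mathcal{PLS}(K_n)$ lies in $A$. The reverse inclusion holds because one polytope contains the other. The last claim follows from Theorem 2. □

We turn to the inequalities that express biconnectivity. Let $z\in V$, partition $V\setminus\{z\}$ into nonempty sets $U$ and $W$, and let $D$ be the set of edges between $U$ and $W$. The *node-cut constraint*
$$x(D)\ge1 \tag{2}$$
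is valid, since a biconnected graph stays connected when $z$ is deleted. Theorem 9 of [Mut95] asserts that (2) always defines a facet. This is true only when neither side is too small. The exceptions are still valid inequalities, so their use in the branch and cut algorithm of [Mut95] remains correct.

**Theorem 5.** *For $n\ge4$, inequality (2) defines a facet of $2\text{-}\mathcal{NCPLS}(K_n)$ if and only if $|U|\ge3$ and $|W|\ge3$.*

*Proof.* Suppose that $|W|\le2$, and let $F$ be biconnected with $|F\cap D|=1$. If $W=\{w\}$, then $zw\in F$, since $w$ has degree at least two. If $W=\{w,w'\}$, then $ww'\in F$, since $F$ stays connected when $z$ is deleted. In both cases the face satisfies a second equation $x_g=1$ with $g\notin D$, so by Theorem 2 it is not a facet. The case $|U|\le2$ is symmetric.

Now let $|U|,|W|\ge3$, and let $A$ be the affine hull of the face. Take any $uw\in D$, with $u\in U$ and $w\in W$, and any $e\in E\setminus D$. Choose triangulations $T_U\ni zu$ on the node set $U\cup\{z\}$ and $T_W\ni zw$ on $W\cup\{z\}$ such that one of them contains $e$. This is possible because any two edges form a planar graph. The set
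$$F=T_U\cup T_W\cup\{uw\}$$
is planar, since it arises by gluing two planar graphs to the triangle $zuw$, each along one edge.

By Lemma 1, $T_U-e$ and $T_W-e$ are biconnected on their node sets. Deleting any one node from $F-e$ therefore leaves both parts connected, and they are still joined by $z$ or by $uw$. Hence $F-e$ and $F$ are biconnected, and $\chi^{F-e},\chi^F\in A$.

It follows that $A$ is invariant under translation by multiples of $\chi^e$, for every $e\notin D$. Subtracting these vectors from $\chi^F$ for all $e\in F\setminus D$ gives $\chi^{uw}\in A$, for every $uw\in D$. These points and directions span the hyperplane $\{x\mid x(D)=1\}$. □
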